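\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\FSC}{\textsc{IR-FO-FSC}}
\newcommand{\SCC}{\textsc{IR-FO-SCC}}
\newcommand{\IRk}{\textsc{IR-FO-}$k$}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\lb}{lb}
\DeclareMathOperator{\ub}{ub}

\title{Short Proofs for Constrained Friend-Oriented Hedonic Games:\\ Vertex Cover and Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schierreich and Schlotter showed that, under friend-oriented preferences, the existence of an individually rational partition into coalitions of prescribed sizes is fixed-parameter tractable in the vertex cover number~$t$ of the relationship graph. We give a one-page proof of this theorem, with the same running time $2^{O(t\log t)}n^{O(1)}$ for $n$ agents and with no symmetry assumption. One swap confines the cover to $2t^2$ coalitions that are known in advance. After guessing two numbers per cover agent, it only remains to match agents to seats.

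Two independent additions follow. We shorten the proof of their treewidth algorithm for the variant that prescribes only the number of coalitions. We also show that tractability in~$t$ survives, with doubly exponential dependence, when each coalition has its own lower and upper size bound. This answers one of their questions.
\end{abstract}

\section{Introduction}

Picture a rowing coach who has to divide a squad among the club's boats. There are singles, pairs, fours, and eights, and no boat can leave with an empty seat. Each rower likes some teammates, dislikes others, and has no opinion about the rest. A rower will put up with any crew that includes a friend, but will go home rather than row with an enemy and no friend. Can the coach get everybody on the water?

In the language of \emph{hedonic games}~\cite{DG}, the rowers have \emph{friend-oriented} preferences~\cite{DBHS,OBISY}, and the coach wants an \emph{individually rational} partition with \emph{fixed-size coalitions}. Schierreich and Schlotter~\cite{SS} call this problem \FSC{} and prove it NP-complete even for two coalitions. Their study culminates in an FPT algorithm for the vertex cover number of the graph of all friendships and enmities~\cite[Theorem~19]{SS}. Among their many results we regard this as the main theorem, and our purpose is to prove it more simply.

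\subsection{Our Contribution}

Section~\ref{sec:vc} proves the theorem in full. Relations may be asymmetric, the number and sizes of the coalitions are arbitrary, and the running time is $2^{O(t\log t)}n^{O(1)}$ for vertex cover number~$t$. Once a cover is found, the only subroutine is bipartite perfect matching.

We keep two ideas of~\cite{SS}. A cover agent is satisfied either by one designated friend or by the absence of enemies, and a coalition can be shrunk as long as it keeps its cover agents and their designated friends. Two changes then remove most of the original construction (Table~\ref{tab:compare}). First, sizes above $2t$ need not be told apart when deciding whether a shrunken coalition fits. The relevant coalitions can therefore be marked before anything is guessed. Second, we guess \emph{where a designated friend sits}. Friends who are shared, or who belong to the cover themselves, then need no special treatment. The proof also supplies a test that is missing from the original algorithm (Remark~\ref{rem:test}).

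\begin{table}[t]
\caption{The two proofs that \FSC{} is in FPT for the vertex cover number.}
\label{tab:compare}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{lXX}
\toprule
 & Schierreich and Schlotter~\cite{SS} & Section~\ref{sec:vc}\\
\midrule
Guesses & a partition of the cover, its lonely agents, an auxiliary graph, and an order of the parts & two numbers per cover agent\\
Placing the cover & a greedy map that depends on the guesses, justified by an ordered sequence of exchanges & a marking that depends only on the sizes and~$t$, justified by one swap\\
Placing the rest & a flow network with agent, coalition, and guard vertices & a perfect matching of agents to seats\\
\bottomrule
\end{tabularx}
\end{table}

The remaining two results are not needed for that proof. Section~\ref{sec:tw} treats the other long argument of~\cite{SS}, the treewidth algorithm for exactly $k$ non-empty coalitions of unrestricted sizes~\cite[Theorem~16]{SS}. We store essentially the same information, but one equation replaces the four recurrences and their two inductive correctness proofs. Section~\ref{sec:scc} shows that the friend-oriented problem with individual lower and upper size bounds is in FPT for the vertex cover number, a case left open in~\cite{SS}. There our dependence on the parameter is doubly exponential.

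\subsection{Related Work}

Friend-oriented preferences go back to Dimitrov \emph{et al.}~\cite{DBHS}, and neutral agents to Ohta \emph{et al.}~\cite{OBISY}. Fioravantes \emph{et al.}~\cite{FGMS} began the study of individual rationality under size constraints. Their FPT algorithm for size-constrained additively separable games has the number of coalitions and the largest weight as parameters alongside the vertex cover number, so it does not give the theorem considered here. We know of no proof of that theorem other than the one in~\cite{SS}.

Without friendships, the problem is graph coloring with prescribed class sizes. Fiala \emph{et al.}~\cite{FGK} proved the equitable case tractable for the vertex cover number, and Gomes \emph{et al.}~\cite{GGS} extended this using flows. Closest to us, Bandopadhyay \emph{et al.}~\cite{BBBR} allow arbitrary color budgets and use an extremal argument to restrict each part of a partition of the cover to a short list of colors. Our Claim~\ref{clm:swap} is in the same spirit. Completing a guess by matching to individual positions is also a known device; see~\cite{BHJOOZ,BGGHW}.

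Section~\ref{sec:tw} takes the classical view of dynamic programming as a run of a tree automaton; cf.~\cite{Cou}. Section~\ref{sec:scc} combines color coding~\cite{AYZ} with a method that Gutin \emph{et al.}~\cite{GKSSY} used for general factors: group twins together and make the solution acyclic.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$ and refer to~\cite{Cygan} for parameterized complexity and tree decompositions. In running times, $\log t$ stands for $\log(t+2)$.

Let $A$ be a set of $n$ \emph{agents}. Every $a\in A$ has disjoint sets $\F_a,\E_a\subseteq A\setminus\{a\}$ of \emph{friends} and \emph{enemies}; these relations need not be mutual. The undirected \emph{relationship graph}~$G$ on~$A$ joins two agents if one is a friend or an enemy of the other. Its vertex cover number is $\vc(G)$ and its treewidth is $\tw(G)$.

A \emph{friend-oriented} agent prefers the coalition with more friends and breaks ties in favor of fewer enemies. Being alone means having neither. Hence the coalitions that an agent likes at least as much as being alone are exactly those it accepts in the following sense.

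\begin{definition}
An agent $a$ \emph{accepts} a set $C\subseteq A$ if $C\cap\F_a\neq\emptyset$ or $C\cap\E_a=\emptyset$. The set $C$ is \emph{individually rational} (IR) if all its members accept it.
\end{definition}

In \SCC{} we are also given $k\in[n]$ and integers $0\le\lb(j)\le\ub(j)\le n$ for $j\in[k]$. We must decide whether there is a \emph{solution}: a partition $\pi=(\pi_1,\dots,\pi_k)$ of $A$ into IR sets with $\lb(j)\le|\pi_j|\le\ub(j)$ for all~$j$. The problem \FSC{} is the case $\lb(j)=\ub(j)=s_j$ with $\sum_j s_j=n$, and \IRk{} is the case $\lb\equiv1$, $\ub\equiv n$.

An agent outside a vertex cover has all its friends and enemies inside the cover, which gives the following.

\begin{observation}\label{obs:cover}
Let $M$ be a vertex cover of $G$. An agent $a\notin M$ accepts $C$ if and only if it accepts $C\cap M$. In particular, every set disjoint from $M$ is IR.
\end{observation}

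\section{Restricting the Relationship Graph}

\subsection{Small Vertex Cover and Fixed Sizes}\label{sec:vc}

We begin with the main theorem.

\begin{theorem}[{\cite[Theorem~19]{SS}}]\label{thm:vc}
\FSC{} can be solved in $2^{O(\vc(G)\log\vc(G))}n^{O(1)}$ time. In particular, it is in FPT parameterized by $\vc(G)$.
\end{theorem}

\begin{proof}
Find a vertex cover $M$ of size $t=\max\{\vc(G),1\}$ in $2^tn^{O(1)}$ time by branching on uncovered edges. Discard the coalitions of size zero and sort the others so that $s_1\le\dots\le s_k$. Group the indices $j\in[k]$ by the value of $\min\{s_j,2t\}$, and \emph{mark} the first $t$ indices of each group (all of them, if there are fewer). At most $2t^2$ indices are marked.

\begin{claim}\label{clm:swap}
If there is a solution, then there is one in which every coalition that meets $M$ has a marked index.
\end{claim}

\begin{proof}
Take a solution $\pi$ that minimizes $\sum_j j\cdot|\pi_j\cap M|$, and suppose that $\pi_j$ meets $M$ for an unmarked~$j$. The group of $j$ has $t$ marked indices, all smaller than~$j$, while at most $t-1$ agents of $M$ lie outside~$\pi_j$. So one of these indices, say~$i$, has $\pi_i\cap M=\emptyset$.

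Take the agents of $\pi_j\cap M$ and, for each of them that has a friend in~$\pi_j$, one such friend. These are at most $\min\{s_j,2t\}=\min\{s_i,2t\}\le s_i$ agents. As $s_i\le s_j$, they extend to a set $D\subseteq\pi_j$ of size~$s_i$. The set $D$ is IR. Indeed, a member in $M$ either keeps a friend or had no enemy in~$\pi_j$, and the other members accept $D$ by Observation~\ref{obs:cover}, because $D\cap M=\pi_j\cap M$.

Now swap $D$ and $\pi_i$. No size changes, coalition $i$ becomes $D$, and coalition $j$ becomes disjoint from $M$ and thus IR. This is a solution with a smaller sum, a contradiction.
\end{proof}

Give coalition $j$ the \emph{seats} $(j,1),\dots,(j,s_j)$. For each $c\in M$, guess a marked index $p(c)$ and an integer $r(c)$ with $0\le r(c)\le\min\{t,s_{p(c)}\}$. The intended meaning is that $c$ joins coalition $p(c)$ and has a friend on its seat number $r(c)$, or has no enemy there if $r(c)=0$. Put $M_j=p^{-1}(j)$. Form the bipartite graph $B_{p,r}$ between the $n$ agents and the $n$ seats in which $a$ is adjacent to $(j,h)$ if
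\begin{enumerate}[label=(\alph*),nosep]
\item either $a\in M_j$, or $a\notin M$ and $a$ accepts $M_j$;
\item $a\in\F_c$ for every $c\in M_j$ with $r(c)=h$; and
\item $a\notin\E_c$ for every $c\in M_j$ with $r(c)=0$.
\end{enumerate}

\begin{claim}\label{clm:match}
There is a solution if and only if some $B_{p,r}$ has a perfect matching.
\end{claim}

\begin{proof}
Given a perfect matching, let $\pi_j$ consist of the $s_j$ agents matched to the seats of coalition~$j$. By~(a), we have $\pi_j\cap M=M_j$, and the members of $\pi_j\setminus M$ accept $M_j$ and hence~$\pi_j$. An agent $c\in M_j$ has a friend in $\pi_j$ by~(b) if $r(c)>0$, and no enemy in $\pi_j$ by~(c) if $r(c)=0$. So $\pi$ is a solution.

Conversely, take a solution as in Claim~\ref{clm:swap}, and let $p(c)$ be the index of the coalition of $c\in M$. Let every $c\in M$ that has a friend in its coalition pick one. At most $t$ agents are picked. Seat the members of each coalition on its seats, picked agents first. Let $r(c)$ be the seat number of the friend picked by~$c$, or $0$ if there is none. Then $(p,r)$ is one of the guesses. The seating satisfies~(b) by construction. It satisfies~(a) and~(c) because all coalitions are IR, using Observation~\ref{obs:cover} for~(a). So it is a perfect matching of $B_{p,r}$.
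\end{proof}

\noindent\textbf{Running time.} There are at most $(2t^2(t+1))^t=2^{O(t\log t)}$ guesses. For each, we build $B_{p,r}$ and test it for a perfect matching in polynomial time~\cite{HK}.
\end{proof}

\begin{remark}\label{rem:test}
The flow network printed in~\cite{SS} has no counterpart of the acceptance test in~(a), and the test is needed. Let $A=\{a,b,c\}$ and $k=1$, let $a,c$ be mutual enemies and $b,c$ mutual friends, and take $M=\{c\}$. That network routes $b$ to the guard vertex and $a$ to the only coalition, although $a$ does not accept~$A$. The omission is easy to repair and does not affect the truth of the theorem.
\end{remark}

\subsection{Small Treewidth and a Given Number of Coalitions}\label{sec:tw}

When only the number of coalitions is prescribed, treewidth suffices as the parameter. Having a friend, having an enemy, and being non-empty are each witnessed inside a single bag, so one rule can keep track of all three.

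\begin{theorem}[{\cite[Theorem~16]{SS}}]\label{thm:tw}
\IRk{} can be solved in $2^{O(\tw(G)\log\tw(G))}\cdot n$ time.
\end{theorem}

\begin{proof}
Korhonen's algorithm~\cite{Kor} finds a tree decomposition of width $w\le2\tw(G)+1$ in $2^{O(\tw(G))}n$ time. By the standard normalization~\cite[Chapter~7]{Cygan}, we may take it to be rooted, with $O((w+1)n)$ nodes, at most two children per node, and an empty root bag. Write $\beta(x)$ for the bag of a node~$x$.

If $k>w$, the answer is yes, as observed in~\cite{FGMS,SS}. The graph $G$ is $w$-degenerate, so it splits into at most $w+1$ independent sets. These can be split further into exactly $k\le n$ non-empty sets, all of which are IR. Assume from now on that $k\le w$.

For $S\subseteq A$ and $q\colon S\to[k]$, define a set $\varphi(q)$ of \emph{facts}. It contains every index $j\in q(S)$. For $a\in S$, it contains the symbol $a^+$ if $q(a)=q(b)$ for some $b\in S\cap\F_a$, and the symbol $a^-$ if $q(a)=q(b)$ for some $b\in S\cap\E_a$. Thus $p\colon A\to[k]$ describes a solution exactly if $\varphi(p)$ includes $[k]$ and contains $a^+$ whenever it contains~$a^-$.

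Let $R_x=[k]\cup\{a^+,a^-:a\in\beta(x)\}$. A \emph{state} of $x$ is a map $q_x\colon\beta(x)\to[k]$ together with a set $\Phi_x\subseteq R_x$. We look for one state per node such that the following hold at every node~$x$, where $y$ ranges over the children of~$x$:
\begin{enumerate}[label=(\roman*),nosep]
\item $q_x$ and $q_y$ agree on $\beta(x)\cap\beta(y)$;
\item $\Phi_x=R_x\cap\bigl(\varphi(q_x)\cup\bigcup_y\Phi_y\bigr)$;
\item if $a\in\beta(y)\setminus\beta(x)$ and $a^-\in\Phi_y$, then $a^+\in\Phi_y$; and
\item if $x$ is the root, then $\Phi_x=[k]$.
\end{enumerate}

\smallskip\noindent\textbf{Correctness.} The bags containing any one agent form a subtree. So (i) says that all the $q_x$ are restrictions of a single map $p\colon A\to[k]$. For the same reason, a fact in $R_x\cap R_z$ belongs to $R_y$ for every $y$ on the path from $x$ to~$z$. Given~$p$, the unique sets satisfying~(ii) are therefore
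\[
\Phi_x=R_x\cap\bigcup\{\varphi(q_z): z\text{ lies in the subtree rooted at }x\}.
\]
Each agent $a$ is tested in~(iii) exactly once, when $y$ is the highest node whose bag contains~$a$. Every edge at $a$ lies in a bag of the subtree rooted at~$y$, so $\Phi_y$ and $\varphi(p)$ agree on $a^+$ and~$a^-$. At the root, $\Phi_x=p(A)$. Hence (iii) and~(iv) hold exactly if $p$ describes a solution.

\smallskip\noindent\textbf{Running time.} A node has at most $k^{w+1}2^{k+2w+2}=2^{O(w\log w)}$ states. Working upwards, keep a state of $x$ if it satisfies (i)--(iv) together with some kept states of its at most two children. The answer is yes exactly if a state of the root is kept. Each test takes $w^{O(1)}$ time if every relation is stored at its earlier endpoint in a degeneracy order. This gives the stated bound.
\end{proof}

\subsection{Small Vertex Cover and Size Intervals}\label{sec:scc}

Claim~\ref{clm:swap} relies on sorting the coalitions by size, which has no direct analogue for nested intervals. A different argument still gives tractability. It uses perfect hash families~\cite{NSS}: for $1\le\ell\le k$, one can list in $2^{O(\ell)}k^{O(1)}$ time maps $[k]\to[\ell]$ such that every $\ell$-subset of $[k]$ is mapped injectively by one of them.

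\begin{theorem}\label{thm:scc}
\SCC{} can be solved in $2^{2^{O(\vc(G))}}n^{O(1)}$ time.
\end{theorem}

\begin{proof}
Find a vertex cover $M$ of size $t=\max\{\vc(G),1\}$. By Observation~\ref{obs:cover}, the coalitions that miss $M$ can be pooled into one set $C_0$ and split again at will. So a solution exists if and only if, for some $1\le\ell\le\min\{t,k\}$, there are a partition $(C_0,\dots,C_\ell)$ of $A$, with empty parts allowed, and distinct $j_1,\dots,j_\ell\in[k]$ such that
\begin{enumerate}[label=(\arabic*),nosep]
\item $C_0\cap M=\emptyset$, and $C_1,\dots,C_\ell$ are IR;
\item $\lb(j_i)\le|C_i|\le\ub(j_i)$ for all $i\in[\ell]$; and
\item $\sum_{j\in[k]}\lb(j)-\sum_{i\in[\ell]}\lb(j_i)\le|C_0|\le\sum_{j\in[k]}\ub(j)-\sum_{i\in[\ell]}\ub(j_i)$.
\end{enumerate}

\smallskip\noindent\textbf{Reduction to a forest.} Put each agent of $M$ in a class of its own, and classify the others by their relations to and from~$M$. This gives $m\le t+9^t$ non-empty classes $N_1,\dots,N_m$. Every $\F_a$ and $\E_a$ is a union of classes and depends only on the class of~$a$. Hence whether a set is IR depends only on which classes it meets.

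Describe a partition by the matrix $x_{hi}=|N_h\cap C_i|$. Every non-negative integer matrix with row sums $|N_h|$ arises in this way. Let $H$ be the bipartite graph that joins row $h$ to column $i$ when $x_{hi}\ge2$. If $H$ has a cycle, add and subtract $1$ alternately along it, and repeat until an entry drops to~$1$. This preserves row sums, column sums, and the positions of the zeros, so (1)--(3) remain true, while $H$ loses an edge and gains none. We may therefore assume that $H$ is a forest.

\smallskip\noindent\textbf{Guesses.} Guess $\ell$ and all values $\min\{x_{hi},2\}$. They determine~$H$, the entries outside~$H$, and whether (1) holds. Discard the guess unless (1) holds and $H$ is a forest. Also guess a map $\chi\colon[k]\to[\ell]$ with $\chi(j_i)=i$ for all~$i$, by composing a member of a perfect hash family with a permutation of~$[\ell]$. Indices $j_i\in\chi^{-1}(i)$ are automatically distinct. It remains to choose such indices, and values in $\{2,\dots,n\}$ for the edges of~$H$, so that (3) holds and every vertex of $H$ is \emph{satisfied}. Here row $h$ is satisfied if its sum is $|N_h|$, column $i\ge1$ if its sum lies in $[\lb(j_i),\ub(j_i)]$, and column $0$ always.

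\smallskip\noindent\textbf{Dynamic programming.} Root each tree of $H$, making column $0$ a root. For a vertex~$v$, consider all choices for the subtree of $v$ and the edge above $v$ that satisfy every vertex of this subtree. Each choice gives a triple $(y,L,U)$, where $L$ and $U$ are the sums of $\lb(j_i)$ and of $\ub(j_i)$ over the columns $i\ge1$ of the subtree, and $y$ is the value of the edge above~$v$. If $v$ is column~$0$, let $y$ be its sum instead, and for any other root let $y=0$. Let $X_v$ be the set of these triples.

Choices for different children of $v$ are independent. To compute $X_v$, form the sumset of the children's sets, starting from $\{(0,0,0)\}$ and adding one child at a time. The first coordinate of a resulting triple is the total value of the edges from $v$ to its children. For each such triple, try every value for the edge above~$v$ and every index for~$v$, where these apply. If $v$ is satisfied, counting its fixed entries too, record the corresponding triple in~$X_v$. Finally, the sumset over the roots lists all attainable triples $\bigl(|C_0|,\sum_i\lb(j_i),\sum_i\ub(j_i)\bigr)$, and we test~(3) on each.

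\smallskip\noindent\textbf{Running time.} All coordinates are non-negative integers of size $O(n^2)$, so each guess takes polynomial time. There are at most $t\cdot3^{m(t+1)}\cdot t!\cdot2^{O(t)}n^{O(1)}$ guesses.
\end{proof}

Theorems~\ref{thm:vc} and~\ref{thm:scc} remain true if $\vc(G)$ is replaced by the number $\xi$ of agents that have an enemy, by the reduction in~\cite[Theorem~15]{SS}. The other agents accept every set, so their lists of friends can be erased, after which the $\xi$ agents form a vertex cover.

\section{Conclusion}

For friend-oriented preferences and fixed coalition sizes, tractability in the vertex cover number rests on two facts. The cover can be moved into a few coalitions known in advance. Once two numbers per cover agent are guessed, individual rationality only restricts who may take which seat.

For size intervals we obtained tractability at a doubly exponential price, and we do not know whether $2^{O(t\log t)}n^{O(1)}$ time is possible there. It would also be interesting to know whether fixed sizes can be handled in $2^{O(t)}n^{O(1)}$ time.

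\end{document}
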